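# The exact order of the error due to filtering for Gaussian curves observed on sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article is concerned with the classification of partially observed curves when every observed fragment is replaced by its first $d$ scores in one basis shared by all missing patterns. We ask how small the resulting increase in the Bayes error can be if the basis is chosen with full knowledge of the distribution. The two classes are Gaussian with a common covariance. Each curve is seen on one of finitely many sliding windows, which may depend on the class but not otherwise on the curve. Suppose that the fragments in two overlapping windows have maximal correlation at most $\rho<1$, given the class and the overlap. Over all such models, with any number of windows, we show that the worst-case excess error of the best basis is of exact order $d^{-(2/\pi)\arccos\rho}$. The lower bound comes from an explicit example with $2d+1$ windows chosen completely at random. It applies to every classifier built on the scores, including the kernel classifier of Mojirsheibani, Nguyen and Shaw (2018).

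## 1 Introduction

In two-group functional classification, a class variable $Y\in\{0,1\}$ is predicted from a random curve $\chi$ with values in $L^2(\mathcal I)$. A common first step, called filtering, replaces $\chi$ by $d$ scores $\langle\chi,\psi_1\rangle,\dots,\langle\chi,\psi_d\rangle$; see Hall et al. (2001) and Biau et al. (2005). For complete Gaussian curves with a common covariance, a well-chosen filter costs nothing, since one score brings the error arbitrarily close to the Bayes error (Delaigle and Hall, 2012).

Mojirsheibani, Nguyen and Shaw (2018), hereafter MNS, extend filtering to curves that are observed only on one of $M$ sets $s_1,\dots,s_M$. They keep one basis for all patterns, integrate over the observed set, and apply a kernel rule to the resulting vector. A martingale argument in the proof of their Theorem 4 shows that the error due to filtering vanishes as $d\to\infty$, but gives no rate. Their assumptions allow only $d=o(\log n)$ scores for a sample of size $n$. It is therefore natural to ask how much could be gained by replacing their Fourier basis with principal components, partial least squares directions, or the best basis of all.

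Earlier work related to this question is of two kinds: (a) prediction from incomplete covariates, and (b) approximation of a family of solutions by one linear space. Under (a), Delaigle and Hall (2013) and Kraus and Stefanucci (2019) classify functional fragments. The latter authors reach the optimal Gaussian error with a single projection computed for the domain in use. For vector covariates, Le Morvan et al. (2020) approximate the predictors of all patterns by a Neumann series that applies the mask repeatedly, and Ayme et al. (2022) obtain minimax estimation rates. These results do not bound the loss of the best common filter. Under (b), Bachmayr and Cohen (2017) give upper bounds on Kolmogorov widths for equations with a fixed number of parameters, and their general bounds deteriorate as that number grows.

In this paper we settle the order of the loss for Gaussian classes with a common covariance, when the patterns are sliding windows that are independent of the curve given its class. Fragments of a fixed length at a random location are the main example. If $\rho<1$ bounds the conditional maximal correlation of overlapping windows, then the best $d$ scores lose, in the worst case, an amount of order $d^{-\alpha}$, where

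$$\alpha=\alpha(\rho)=\frac2\pi\arccos\rho\ \in(0,1]. \tag{1}$$

The upper and lower bounds differ by a factor that depends on $\rho$ only. We know of no earlier upper or lower bound of this kind for sliding windows.

The proofs borrow several classical ideas. Testing one-sided functions against an analytic multiplier with a bounded argument goes back to Helson and Szegő (1960). Our example uses the fractional differencing filter of Granger and Joyeux (1980) and Hosking (1981), and compares its symmetric and antisymmetric parts in the spirit of Gohberg and Krein (1970). With $\kappa=(1+\rho)/(1-\rho)$, one has $\alpha=(4/\pi)\arctan\kappa^{-1/2}$. This is also the sharp Hölder exponent of Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. That result and an analogy with quantum ordered search (Høyer et al., 2002) suggested the form of the answer, but neither is used below.

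Section 2.1 describes the setup, Section 2.2 states the results, and Section 2.3 gives some examples. The proofs are collected in Section 3.

## 2 Partially observed curves and the cost of filtering

### 2.1 Background

Let $\mathcal I=[0,1]$ and write $\langle u,v\rangle_s=\int_s u(t)v(t)\,dt$. As in Bugni (2012) and MNS, a random variable $\delta\in\{1,\dots,M\}$ records the missing pattern, and one observes $\delta$ together with the restriction of $\chi$ to $s_\delta$. Put $\pi_k=\mathbb P\{\delta=k\}>0$ and $p_k=\mathbb P\{Y=1\mid\delta=k\}$. Let $L^*$ be the smallest misclassification error attainable from this observation.

*Assumption (G).* One has $\chi=\mu_Y+\varepsilon$, where $\mu_0,\mu_1\in L^2(\mathcal I)$ and $\varepsilon$ is a centered Gaussian element of $L^2(\mathcal I)$ independent of $(Y,\delta)$.

We write $\mu=\mu_1-\mu_0$. The joint law of $(Y,\delta)$ is unrestricted, so the pattern may be informative about the class.

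*Assumption (W).* The patterns are sliding windows, that is, nonempty intervals $s_k=(a_k,b_k)$ with $a_1\le\dots\le a_M$ and $b_1\le\dots\le b_M$.

For an interval $s$, let $\mathcal H(s)$ be the closure in $L^2(\mathbb P)$ of $\{\langle\varepsilon,v\rangle_s:v\in L^2(\mathcal I)\}$. We denote the inner product and norm of $L^2(\mathbb P)$ by $(\cdot,\cdot)$ and $\|\cdot\|$, and orthogonal differences by $\ominus$.

*Assumption (C$_\rho$).* Whenever $z=s_j\cap s_k$ is nonempty,

$$|(U,V)|\le\rho\,\|U\|\,\|V\|\qquad\text{for all } U\in\mathcal H(s_j)\ominus\mathcal H(z),\ \ V\in\mathcal H(s_k)\ominus\mathcal H(z).$$

In other words, the largest partial canonical correlation between two overlapping fragments, given the class and the overlap, is at most $\rho$. Thus $\rho$ measures the departure from the Markov property.

### 2.2 Reduction to finite dimensions and the main results

A *filter* is a list $\Psi=(\psi_1,\dots,\psi_d)$ of functions in $L^2(\mathcal I)$. It reduces the observation to

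$$\big(\delta,\ \langle\chi,\psi_1\rangle_{s_\delta},\dots,\langle\chi,\psi_d\rangle_{s_\delta}\big). \tag{2}$$

Let $L(\Psi)$ be the smallest error of a classifier based on (2). This is the error of the classifier $\Gamma^{\mathrm B,d}$ of MNS. It depends on $\Psi$ only through its span, so it makes no difference whether the $\psi_j$ are required to be the first terms of an orthonormal basis.

Our first result limits the performance of every basis.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. For every $\rho\in[0,1)$ and $d\ge1$, there is a distribution satisfying (G), (W) and (C$_\rho$) such that every filter with $d$ functions has*

$$L(\Psi)-L^*\ \ge\ c_1(1-\rho)^{3/2}\,d^{-\alpha(\rho)}.$$

*In this distribution the classes are equally likely, and the curves lie in a $6d$-dimensional space of infinitely differentiable functions. There are $2d+1$ equally likely windows of length $2/3$, and $\delta$ is independent of $(\chi,Y)$.*

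The next result shows that no example under these assumptions is worse in order.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. If (G), (W) and (C$_\rho$) hold with $\rho\in[0,1)$, then for every $d\ge1$, whatever the number of windows,*

$$\inf_{\psi_1,\dots,\psi_d}L(\Psi)-L^*\ \le\ c_2(1-\rho)^{-7/2}\,d^{-\alpha(\rho)}.$$

**Corollary 1.** *Fix $\rho\in[0,1)$, and let $\mathcal P_\rho$ be the class of all distributions, with any finite $M$, that satisfy (G), (W) and (C$_\rho$).*

*(i) With constants depending only on $\rho$,*

$$\sup_{\mathcal P_\rho}\ \inf_{\psi_1,\dots,\psi_d}\{L(\Psi)-L^*\}\ \asymp\ d^{-(2/\pi)\arccos\rho}.$$

*(ii) Let $\widehat\Gamma_n$ be a classifier constructed from a sample $\mathbb D_n$ that is independent of the new observation. Suppose it uses the new observation only through (2), with at most $d_n$ functions, which may depend on $\mathbb D_n$. Under the distribution of Theorem 1 with $d=d_n$, almost surely,*

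$$\mathbb P\{\widehat\Gamma_n\ne Y\mid\mathbb D_n\}-L^*\ \ge\ c_1(1-\rho)^{3/2}d_n^{-\alpha(\rho)}.$$

**Remark 1.** Theorem 4 of MNS assumes bandwidths $h\to0$ with $mh^{d_n}\to\infty$, where $m\le n$. This forces $d_n=o(\log n)$. For each large $n$ there is therefore a Gaussian model of dimension $o(\log n)$ in which their classifier has excess error at least a constant times $(\log n)^{-\alpha}$. No choice of basis, kernel or data splitting avoids this. The model depends on $n$, so there is no conflict with consistency under a fixed distribution.

**Remark 2.** The loss is caused by sharing one filter among the patterns. In the example of Theorem 1, a single score chosen separately for each window attains $L^*$. Under (G), the infimum in Theorem 2 is zero once $d\ge M$, so the least favorable distribution must change with $d$. Since $\alpha(\rho)\to0$ as $\rho\to1$, Assumptions (G) and (W) alone give no polynomial rate in $d$ that is uniform over distributions.

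**Remark 3.** The filter constructed for Theorem 2 is assembled from approximate Fisher discriminant functions of certain intersections of windows. It depends on the true distribution, and we make no claim about the cost of estimating it. A further pattern for complete curves can be accommodated with one more score. We have not tried to match the powers of $1-\rho$ in the two theorems.

### 2.3 Examples

*Example (A): Censored curves.* Let $s_k=(0,b_k)$. Of any two windows, one contains the other, so one of the two spaces in (C$_\rho$) is $\{0\}$. Hence (C$_0$) holds for every covariance, and under (G) the best $d$ scores lose at most $c_2/d$.

*Example (B): Markov curves.* Let $\varepsilon$ be a Brownian motion or an Ornstein–Uhlenbeck process. The two sides of an overlap are conditionally independent given the overlap. Thus (C$_0$) holds for all sliding windows, and the bound is again $c_2/d$.

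*Example (C): Stronger dependence.* Table 1 shows how the exponent deteriorates as $\rho$ grows.

**Table 1.** The exponent, and the factor by which $d$ must grow to halve $d^{-\alpha}$.

| $\rho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\alpha(\rho)$ | 1 | 0.667 | 0.287 | 0.090 |
| $2^{1/\alpha}$ | 2 | 2.8 | 11.2 | about 2200 |

## 3 Proofs

Below, $c$ denotes a positive absolute constant that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. For an interval $s$, define the Mahalanobis distance $\Delta(s)\in[0,\infty]$ by

$$\Delta(s)^2=\sup_{v\in L^2(\mathcal I)}\big\{2\langle\mu,v\rangle_s-\operatorname{Var}\langle\varepsilon,v\rangle_s\big\}. \tag{3}$$

Define $\Delta(s;\Psi)$ in the same way, with $v$ restricted to the span of $\Psi$. Let $e(p,x)$ be the Bayes error for two normal populations with unit variance, means $x$ apart, and prior probabilities $p$ and $1-p$. Set $e(p,\infty)=0$. We start with some standard facts.

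**Lemma 1.** *Under (G),*

$$L(\Psi)=\sum_k\pi_k\,e\big(p_k,\Delta(s_k;\Psi)\big),\qquad L^*=\sum_k\pi_k\,e\big(p_k,\Delta(s_k)\big).$$

*Moreover, for $0\le x\le y$ and $0<y<\infty$,*

$$e(p,x)\le \exp(-x^2/8),\qquad 0\le e(p,x)-e(p,y)\le \exp(-x^2/8)\,\frac{y^2-x^2}{y}, \tag{4}$$

$$e(\tfrac12,x)-e(\tfrac12,y)\ge\frac{y^2-x^2}{12}\quad\text{if } y\le1. \tag{5}$$

PROOF OF LEMMA 1

The first formula is Fisher's linear discriminant analysis, applied given $\delta=k$. For the second, let $d\to\infty$ along a complete orthonormal basis. Then $L(\Psi)\to L^*$ by martingale convergence. Also $\Delta(s_k;\Psi)\uparrow\Delta(s_k)$, because the expression in (3) is continuous in $v$.

Next, let $0<p<1$ and $x>0$. Then $e(p,x)$ is the minimum over $u$ of $p\,\Phi(u-x/2)+(1-p)\Phi(-u-x/2)$. At the minimizer, the numbers $p\,\Phi'(u-x/2)$ and $(1-p)\Phi'(u+x/2)$ coincide, and their common value is $-\partial e/\partial x$. Taking their geometric mean gives

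$$0\le-\partial e/\partial x\le\tfrac12\Phi'(x/2),$$

with equality on the right when $p=1/2$. Integration gives (4), which is trivial for $p\in\{0,1\}$. It also gives (5), since $\Phi'(1/2)>1/3$. $\square$

The example for Theorem 1 is built from the following matrix. Put

$$\theta=\frac{1-\alpha}2\in[0,\tfrac12),\qquad \tau=\tan\frac{\pi\theta}2\in[0,1),\qquad\kappa=\frac{1+\rho}{1-\rho}.$$

Since $\rho=\sin\pi\theta=2\tau/(1+\tau^2)$, we have $\sqrt\kappa=(1+\tau)/(1-\tau)$. Write $(1-z)^\theta=\sum_{j\ge0}f_jz^j$, and set $f_j=0$ for $j<0$. These coefficients are absolutely summable. Let $A$ be the $N\times N$ lower triangular matrix $(f_{j-k})$, and let

$$S=(A+A^{\mathsf T})/2,\qquad K=(A-A^{\mathsf T})/2.$$

For $0\le t\le N$, let $\mathbf 1_{\le t}$ and $\mathbf 1_{>t}$ in $\mathbb R^N$ be the indicator vectors of $\{j\le t\}$ and $\{j>t\}$.

**Lemma 2.** *For all $x\in\mathbb R^N$ and $0\le t\le N$:*

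*(i) $|Kx|\le\tau|Sx|$.*

*(ii) $\det A=1$ and $|Ax|^2\le2|x|^2$.*

*(iii) Both $|A\mathbf 1_{>t}|^2$ and $|A^{\mathsf T}\mathbf 1_{\le t}|^2$ are at most $N^\alpha/\alpha$.*

PROOF OF LEMMA 2

Extend $x$ by zero to $\mathbb Z$, and let $\tilde A,\tilde S,\tilde K$ be the corresponding convolution operators on $\ell_2(\mathbb Z)$. Their symbols are $f(\omega)=(1-e^{i\omega})^\theta$, $\operatorname{Re}f$ and $i\operatorname{Im}f$. Since $|\arg f|\le\pi\theta/2$, Parseval's identity gives $|\tilde Kx|\le\tau|\tilde Sx|$.

At any index outside $\{1,\dots,N\}$, one of $\tilde Ax$ and $\tilde A^{\mathsf T}x$ vanishes. Hence the entries of $\tilde Sx$ and $\tilde Kx$ at these indices have the same sum of squares, say $\sigma^2$. Therefore

$$|Kx|^2=|\tilde Kx|^2-\sigma^2\le\tau^2\big(|\tilde Sx|^2-\sigma^2\big)=\tau^2|Sx|^2.$$

Part (ii) holds because $f_0=1$ and $|f|^2\le2^{2\theta}\le2$.

For part (iii), the nonzero entries of either vector are partial sums $f_0+\dots+f_j$ with distinct values of $j<N$. Such a sum is the $j$-th coefficient of $(1-z)^{\theta-1}$, namely $\prod_{i=1}^j(1-\theta/i)\le(j+1)^{-\theta}$. Finally, $\sum_{j=1}^Nj^{\alpha-1}\le N^\alpha/\alpha$. $\square$

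PROOF OF THEOREM 1

*Step 1: The covariance.* Take $N=2d$. If $Sx=0$, then Lemma 2 gives $Kx=0$, so $Ax=0$ and $x=0$. Thus $T=KS^{-1}$ is well defined and has operator norm at most $\tau$. Define a linear map $Q$ on $\mathbb R^N\times\mathbb R^N$ by

$$Q(y,-y)=(Ty,Ty),\qquad Q(y,y)=(T^{\mathsf T}y,-T^{\mathsf T}y).$$

It is symmetric and has norm at most $\tau$. Hence $B=(I-Q)(I+Q)^{-1}$ is symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Applying $I+Q$ and $I-Q$ to $(Sx,-Sx)$ shows that

$$B\,(Ax,-A^{\mathsf T}x)=(A^{\mathsf T}x,-Ax)\qquad\text{for all }x\in\mathbb R^N. \tag{6}$$

*Step 2: The mean.* For $0\le t\le N$, let $P_t$ be the projection of $\mathbb R^N\times\mathbb R^N$ that keeps the coordinates $j>t$ of the first factor and the coordinates $j\le t$ of the second. Put

$$w_t=(A\mathbf 1_{>t},\,A^{\mathsf T}\mathbf 1_{\le t}),\qquad r_t=(A^{\mathsf T}\mathbf 1_{\le t},\,A\mathbf 1_{>t}).$$

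Because $A$ is lower triangular, $P_tw_t=w_t$ and $P_tr_t=0$. Taking $x$ in (6) to be the $t$-th unit vector gives $B(w_{t-1}-w_t)=r_t-r_{t-1}$. Thus $\mathbf m=Bw_t+r_t$ does not depend on $t$, and

$$P_tBw_t=P_t\mathbf m. \tag{7}$$

By Lemma 2(iii),

$$w_t^{\mathsf T}Bw_t\le\Lambda:=4\sqrt\kappa\,d^\alpha/\alpha. \tag{8}$$

*Step 3: The curves.* Let $\mathbb P\{Y=1\}=1/2$. Let $W\sim\mathcal N(0,B)$ and $Z\sim\mathcal N(0,I_N)$, with $Y,W,Z$ independent, and put $U=\Lambda^{-1/2}Y\mathbf m+W$. Divide $\mathcal I$ into $3N$ equal subintervals. Let $g_j$ be an infinitely differentiable function of unit $L^2$ norm supported inside the $j$-th one. Define

$$\chi=\sum_{j=1}^N\big\{(U_j-Z_j)\,g_j+Z_j\,g_{N+j}+U_{N+j}\,g_{2N+j}\big\}.$$

The windows, indexed here by $t=0,\dots,N$, are

$$s_t=\Big(\frac t{3N},\ \frac t{3N}+\frac23\Big).$$

One of them is chosen uniformly and independently of $(Y,W,Z)$. Observing $\chi$ on $s_t$ is equivalent to observing $Z$ and $P_tU$. Assumptions (G) and (W) clearly hold.

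To check (C$_\rho$), fix $t<t'$. The overlap of $s_t$ and $s_{t'}$ reveals $Z$ and $P_tP_{t'}U$. For $x$ with $P_tP_{t'}x=0$, the variance of $x^{\mathsf T}W$ given $Z$ and $P_tP_{t'}W$ is

$$\sigma^2(x)=\min\big\{(x+u)^{\mathsf T}B(x+u):\ u=P_tP_{t'}u\big\},$$

which lies between $\kappa^{-1/2}|x|^2$ and $\kappa^{1/2}|x|^2$. Unit vectors in the two spaces of (C$_\rho$) are the residuals of such variables $x^{\mathsf T}W$ and $x'^{\mathsf T}W$, where $x$ and $x'$ have disjoint supports. If $r$ is their correlation, then $2\pm2r=\sigma^2(x\pm x')$, while $|x+x'|=|x-x'|$. Therefore $(1+|r|)/(1-|r|)\le\kappa$, that is, $|r|\le\rho$.

*Step 4: An arbitrary filter.* A function $\psi$ affects the scores only through its inner products with the $g_j$. Collect these into three vectors $v',y,v''\in\mathbb R^N$, for the left, middle and right thirds of $\mathcal I$. Put $x=P_t(v',v'')$, and let $x_{(1)}$ be the first half of $x$. Then

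$$\langle\chi,\psi\rangle_{s_t}=x^{\mathsf T}U+(y-x_{(1)})^{\mathsf T}Z.$$

By (7), the expression in (3) at $v=\Lambda^{-1/2}\psi$ equals

$$\Lambda^{-1}\big\{w_t^{\mathsf T}Bw_t-(x-w_t)^{\mathsf T}B(x-w_t)-|y-x_{(1)}|^2\big\}.$$

It follows from (8) that $\Delta(s_t)^2=w_t^{\mathsf T}Bw_t/\Lambda\le1$. The two subtracted terms add up to at least

$$\kappa^{-1/2}|x_{(1)}-A\mathbf 1_{>t}|^2+|y-x_{(1)}|^2\ \ge\ \frac{|y-A\mathbf 1_{>t}|^2}{2\sqrt\kappa}.$$

As $\psi$ ranges over the span of $\Psi$, the vector $y$ ranges over a subspace $V\subset\mathbb R^N$ of dimension at most $d$. This subspace is the same for every $t$. Hence

$$\Delta(s_t)^2-\Delta(s_t;\Psi)^2\ \ge\ \frac{\operatorname{dist}(A\mathbf 1_{>t},V)^2}{2\sqrt\kappa\,\Lambda}. \tag{9}$$

By the theorem of Eckart and Young (1936), the squared distances from the $2d$ columns of $A$ to $V$ add up to at least the sum of the $d$ smallest eigenvalues of $A^{\mathsf T}A$. By Lemma 2(ii), the product of these $d$ eigenvalues is at least $2^{-d}$. Their sum is therefore at least $d/2$. The $t$-th column of $A$ is $A\mathbf 1_{>t-1}-A\mathbf 1_{>t}$, so

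$$\frac1{2d+1}\sum_{t=0}^N\operatorname{dist}(A\mathbf 1_{>t},V)^2\ \ge\ \frac{d/2}{4(2d+1)}\ \ge\ \frac1{24}.$$

Combining this with (9), (5) and the formulas of Lemma 1, we find

$$L(\Psi)-L^*\ \ge\ \frac1{576\sqrt\kappa\,\Lambda}=\frac{\alpha}{2304\,\kappa}\,d^{-\alpha}.$$

The result follows because $\kappa\le2/(1-\rho)$ and $\arccos\rho\ge\sqrt{2(1-\rho)}$. $\square$

Two further lemmas are needed for Theorem 2. From now on we assume (G), (W) and (C$_\rho$).

If $\Delta(s)<\infty$, then (3) and the Riesz representation theorem give a unique $w(s)\in\mathcal H(s)$ such that

$$\big(w(s),\langle\varepsilon,v\rangle_s\big)=\langle\mu,v\rangle_s\quad\text{for all }v,$$

and $\|w(s)\|=\Delta(s)$. For $z\subset s$, the vector $w(z)$ is the projection of $w(s)$ on $\mathcal H(z)$. Consequently,

$$\Delta(s)^2-\Delta(z)^2=\|w(s)-w(z)\|^2. \tag{10}$$

Call a subfamily of the windows a *cluster* if its first and last members overlap. A *core* of a cluster is the intersection of two of its windows, which may be equal.

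**Lemma 3.** *Let $s_1,\dots,s_m$ be a cluster, relabeled in its original order, and let $\lambda>0$.*

*(i) There are at most two cores such that every window with $\Delta(s_k)\ge\lambda$ contains one of them, say $z$, with $\Delta(z)^2\ge(1-\rho)\lambda^2/2$.*

*(ii) Suppose that $\Delta(s_k)\le\lambda$ for all $k\le m$. For every integer $q\ge1$ there are cores $z_k\subset s_k$, of which at most $q+1$ are distinct, such that*

$$\sum_{k=1}^m\pi_k\big\{\Delta(s_k)^2-\Delta(z_k)^2\big\}\le c\,(1-\rho)^{-5/2}\lambda^2q^{-\alpha}\sum_{k=1}^m\pi_k.$$

PROOF OF LEMMA 3

Put $z_0=s_1\cap s_m$, and define

$$\mathcal L_k=\mathcal H(s_k\cap s_1)\ominus\mathcal H(z_0),\qquad\mathcal R_k=\mathcal H(s_k\cap s_m)\ominus\mathcal H(z_0).$$

By (W), the spaces $\mathcal L_k$ decrease with $k$ and the spaces $\mathcal R_k$ increase. Assumption (C$_\rho$), applied to $s_1$ and $s_m$, gives

$$|(l,r)|\le\rho\|l\|\|r\|,\qquad\|l+r\|^2\ge(1-\rho)\big(\|l\|^2+\|r\|^2\big) \tag{11}$$

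for $l\in\mathcal L_1$ and $r\in\mathcal R_m$. In particular, $\mathcal L_k+\mathcal R_k$ is closed. Since $s_k\subset s_1\cup s_m$, it equals $\mathcal H(s_k)\ominus\mathcal H(z_0)$.

*Part (i).* Write $s'=s_k\cap s_1$ and $s''=s_k\cap s_m$. We claim that

$$\Delta(s')^2+\Delta(s'')^2\ge(1-\rho)\Delta(s_k)^2. \tag{12}$$

We may assume that the left side is finite. Given $v$, split the integral over $s_k$ into integrals over $s'$ and $s_k\setminus s'\subset s''$, and project each part on $\mathcal H(z_0)$. This gives $\langle\varepsilon,v\rangle_{s_k}=o+l+r$ with $o\in\mathcal H(z_0)$, $l\in\mathcal L_k$ and $r\in\mathcal R_k$. The vectors $w(s')$ and $w(s'')$ have the same projection on $\mathcal H(z_0)$, so

$$\langle\mu,v\rangle_{s_k}=(w(s'),o+l)+(w(s''),r).$$

By the Cauchy–Schwarz inequality and (11),

$$\langle\mu,v\rangle_{s_k}^2\le\frac{\Delta(s')^2+\Delta(s'')^2}{1-\rho}\operatorname{Var}\langle\varepsilon,v\rangle_{s_k},$$

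which proves (12).

The sets $s_k\cap s_1$ form a chain under inclusion, as do the sets $s_k\cap s_m$. From each chain choose the smallest member $z$ with $\Delta(z)^2\ge(1-\rho)\lambda^2/2$, if there is one. By (12), these cores have the required property.

*Part (ii).* Divide $[0,1]$ into consecutive intervals with lengths proportional to $\pi_1,\dots,\pi_m$, and let $k(t)=k$ on the $k$-th one. Set $k(t)=1$ for $t<0$ and $k(t)=m$ for $t>1$. Write

$$y(t):=w(s_{k(t)})-w(z_0)=l(t)+r(t),\qquad l(t)\in\mathcal L_{k(t)},\quad r(t)\in\mathcal R_{k(t)}.$$

These are step functions with finitely many values. By (10) and (11),

$$\|l(t)\|^2+\|r(t)\|^2\le\lambda^2/(1-\rho). \tag{13}$$

Let $u\ge0$. The vector $r(t-u)$ is orthogonal to $w(z_0)$. It also belongs to $\mathcal H(s_{k(t)}\cap s_m)$, on which $w(s_{k(t)})$ and $w(s_m)$ have the same projection. The symmetric statements hold for $l(t+u)$. Therefore

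$$\big(r(t-u),\,y(t)-w(s_m)\big)=0,\qquad\big(l(t+u),\,y(t)-w(s_1)\big)=0. \tag{14}$$

Fix once and for all a smooth real function $\eta$ of compact support that equals $1$ on $[-1,2]$. Let $F$, $G$ and $\hat\eta$ be the unitary Fourier transforms, with kernel $e^{-i\xi t}$, of $\eta l$, $\eta r$ and $\eta$. We complexify the spaces, taking the inner product to be linear in its first argument. The bound (11) remains valid. Multiply the two identities in (14) by $\eta(t-u)\eta(t)$ and $\eta(t+u)\eta(t)$, respectively, and integrate in $t$. Plancherel's theorem gives, for all $u\ge0$,

$$\int e^{-i\xi u}\big(G,F+G-\hat\eta\,w(s_m)\big)\,d\xi=0,\qquad\int e^{i\xi u}\big(F,F+G-\hat\eta\,w(s_1)\big)\,d\xi=0. \tag{15}$$

Now consider the multiplier

$$h(\xi)=\Big(\frac{i\xi}{q+i\xi}\Big)^\alpha=\Big(1-\frac q{q+i\xi}\Big)^\alpha.$$

The function $q/(q+i\xi)$ equals $\int_0^\infty e^{-i\xi u}qe^{-qu}\,du$, and the binomial coefficients of $(1-z)^\alpha$ are absolutely summable. Hence $h(\xi)=\int e^{-i\xi u}\,\nu(du)$ for a finite real signed measure $\nu$ on $[0,\infty)$. Integrate both identities in (15) against $\nu$, add them, and take real parts. Since $w(s_1)$ and $w(s_m)$ have norm at most $\lambda$, we obtain

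$$\int\Big\{\big(\|F\|^2+\|G\|^2\big)\operatorname{Re}h+2\operatorname{Re}\big[h\cdot(G,F)\big]\Big\}\,d\xi\le\lambda\int|h|\,|\hat\eta|\,\big(\|F\|+\|G\|\big)\,d\xi. \tag{16}$$

By (11), the integrand on the left is at least $(\operatorname{Re}h-\rho|h|)(\|F\|^2+\|G\|^2)$. Put $\beta=\arctan(|\xi|/q)$. Then $|h|=\sin^\alpha\beta$ and $|\arg h|=\alpha(\pi/2-\beta)$. The function $\beta\mapsto\cos\{\alpha(\pi/2-\beta)\}-\rho$ is concave on $[0,\pi/2]$ and equals $1-\rho$ at $\pi/2$. By the choice (1) of $\alpha$, it vanishes at $0$. Consequently,

$$\operatorname{Re}h-\rho|h|\ \ge\ (1-\rho)\,\frac{2\beta}\pi\,\sin^\alpha\beta\ \ge\ \frac{2(1-\rho)}\pi\cdot\frac{\xi^2}{q^2+\xi^2}.$$

On the right side of (16), use $|h|\le(1+|\xi|)q^{-\alpha}$, the Cauchy–Schwarz inequality, Plancherel's theorem and (13). This yields

$$\int\frac{\xi^2}{q^2+\xi^2}\big(\|F\|^2+\|G\|^2\big)\,d\xi\le c\,(1-\rho)^{-3/2}\lambda^2q^{-\alpha}.$$

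For $0\le u\le1/q$ one has $|e^{i\xi u}-1|^2\le5\xi^2/(q^2+\xi^2)$. Hence

$$\Omega:=\sup_{0\le u\le1/q}\int\|(\eta y)(t+u)-(\eta y)(t)\|^2\,dt\le c\,(1-\rho)^{-3/2}\lambda^2q^{-\alpha}. \tag{17}$$

It remains to choose the cores. Shift the grid $q^{-1}\mathbb Z$ by a random amount, uniform on $(0,1/q)$. For $t\in[0,1]$, let $t'\le t<t''$ be the adjacent grid points, and put $z(t)=s_{k(t')}\cap s_{k(t'')}$. At most $q+1$ cores arise, and $z(t)\subset s_{k(t)}$ by (W). Assumption (C$_\rho$), applied to $s_{k(t')}$ and $s_{k(t'')}$, gives

$$(1-\rho)\,\|w(s_{k(t')})-w(z(t))\|^2\le\|y(t'')-y(t')\|^2.$$

By (10) and the triangle inequality,

$$\Delta(s_{k(t)})^2-\Delta(z(t))^2\le2\|y(t)-y(t')\|^2+\frac2{1-\rho}\|y(t'')-y(t')\|^2.$$

For fixed $t$, the difference $t-t'$ is uniform on $(0,1/q)$. Also $\eta=1$ at $t$, $t'$ and $t''$. The integral of the right side over $t\in[0,1]$ therefore has expectation at most $4\Omega/(1-\rho)$. Fix a shift for which the integral does not exceed this value. For each $k$, let $z_k$ be a core with the largest $\Delta$ among $\{z(t):t\in[0,1],\ k(t)=k\}$. Part (ii) now follows from (17). $\square$

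**Lemma 4.** *Every subfamily of the windows can be partitioned into clusters with the following property. Suppose that at most $q$ cores are selected in each cluster, and that each selected core $z$ is given a function $v_z\in L^2(\mathcal I)$ vanishing outside $z$. Then there are $2q$ functions such that, whenever a window $s_k$ contains a selected core $z$ of its own cluster, one of these functions coincides with $v_z$ on $s_k$.*

PROOF OF LEMMA 4

Form a cluster from the first window and all later windows that overlap it. Remove these windows and repeat. Let $x_g$ be the right endpoint of the first window in the $g$-th cluster. By (W), every window of this cluster lies in $(x_{g-1},x_{g+1})$, where undefined endpoints are read as $0$ and $1$. Thus different clusters of the same parity occupy disjoint intervals.

Number the selected cores within each cluster. For each $j\le q$, add the functions of the $j$-th cores over the odd clusters, and do the same over the even clusters. These $2q$ sums have the stated property. $\square$

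PROOF OF THEOREM 2

The claim is trivial for $d<8$, so let $d\ge8$. Write $\Delta_k=\Delta(s_k)$ and $i_0=\lfloor d/8\rfloor-1$. For $i\in\mathbb Z$, put

$$\mathcal K_i=\{k:2^i\le\Delta_k<2^{i+1}\},\qquad\Pi_i=\sum_{k\in\mathcal K_i}\pi_k,\qquad q_i=\lfloor2^{-|i|}d/24\rfloor.$$

We select cores in two rounds.

First, for each $i=0,\dots,i_0$, partition the windows with $\Delta_k\ge2^i$ as in Lemma 4, and apply Lemma 3(i) with $\lambda=2^i$ to every cluster. By Lemma 4, this round requires at most $4(i_0+1)\le d/2$ functions.

Second, for each $i$ with $q_i\ge1$, partition $\mathcal K_i$ in the same way, and apply Lemma 3(ii) with $\lambda=2^{i+1}$ and $q=q_i$ to every cluster. This round requires at most $\sum_i4q_i\le d/2$ functions.

Let $x_k\le\Delta_k$ be the largest value of $\Delta(z)$ over the cores $z\subset s_k$ selected in a cluster containing $s_k$. Set $x_k=0$ if there is no such core. Let each $v_z$ run through a maximizing sequence for (3) on $z$. By Lemmas 1 and 4,

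$$\inf_\Psi L(\Psi)-L^*\le\sum_k\pi_k\big\{e(p_k,x_k)-e(p_k,\Delta_k)\big\}. \tag{18}$$

The first round gives

$$x_k^2\ge(1-\rho)4^i/2\qquad\text{whenever }0\le i\le i_0\text{ and }\Delta_k\ge2^i. \tag{19}$$

The second round gives

$$\sum_{k\in\mathcal K_i}\pi_k(\Delta_k^2-x_k^2)\le\frac{c\,\Pi_i\,4^i}{(1-\rho)^{5/2}(1+q_i)^\alpha}\le\frac{c\,\Pi_i\,4^i\,2^{|i|}}{(1-\rho)^{5/2}}\,d^{-\alpha}. \tag{20}$$

This bound also holds when $q_i=0$, because $\Delta_k^2\le4^{i+1}$ on $\mathcal K_i$.

We now bound the sum in (18). Windows with $\Delta_k=0$ contribute nothing. For $i<0$, (4) and (20) show that $\mathcal K_i$ contributes at most $c\,\Pi_i(1-\rho)^{-5/2}d^{-\alpha}$. For $0\le i\le i_0$, (4), (19) and (20) bound its contribution by

$$c\,\Pi_i\,(1-\rho)^{-5/2}d^{-\alpha}\cdot4^i\exp\{-(1-\rho)4^i/16\}\le c\,\Pi_i\,(1-\rho)^{-7/2}d^{-\alpha}.$$

The remaining windows have $2^{i_0+1}\le\Delta_k\le\infty$. By (19) and the first inequality in (4), together they contribute at most

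$$\exp\{-(1-\rho)4^{i_0}/16\}\le\frac{16}{(1-\rho)4^{i_0}}\le\frac c{(1-\rho)\,d}.$$

Since $\sum_i\Pi_i\le1$ and $\alpha\le1$, adding these bounds proves the theorem. $\square$

PROOF OF COROLLARY 1

Part (i) combines Theorems 1 and 2. For part (ii), condition on $\mathbb D_n$. The filter is then fixed, so the conditional error of $\widehat\Gamma_n$ is at least $L(\Psi)$, and Theorem 1 applies. $\square$
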